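\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\qed}{\hfill\rule{1ex}{1ex}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Priv}{Priv}
\DeclareMathOperator{\Dist}{Dist}
\DeclareMathOperator{\Poi}{Poi}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Private Spatial Decompositions Are Equivalent to\\ Distribution-Aware Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An index that adapts to its data reveals something about that data. A few such indexes have been made differentially private, one at a time. In this paper, we determine how well a private structure of any kind can adapt. Call a decomposition \emph{distribution-aware} if its designer is told the distribution of the points but never sees the points. Take any family of decompositions of a domain with $N$ locations, and any fractionally subadditive cost, such as the number of points in the leaves that a query cuts. We prove that the optimal private cost on worst-case datasets equals the optimal distribution-aware cost on worst-case distributions, up to a factor and an additive term of $O(\log^2N/\eps)$. More precisely, the distribution-aware guarantee for $m$ random points can be obtained privately for $O(m\log^2N/\eps)$ arbitrary points, and this number is optimal. The reason is that every dataset has a private model under which almost all of it splits into a few typical samples. As an application, we find the optimal exponent of private blocking for Euclidean record matching with approximation $c$. It is $1/(2c^2-1)$, whereas data-independent hashing gives $1/c^2$. The results are information-theoretic.
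\end{abstract}

\section{Introduction}

A private spatial decomposition divides a domain into regions and reports noisy statistics for each. Cormode, Procopiuc, Srivastava, Shen and Yu~\cite{CPSSY} organized these structures into two classes. The regions of a \emph{data-independent} structure, such as a quadtree, can be published for free, but may fit the points badly. The regions of a \emph{data-dependent} structure, such as a kd-tree, fit well, but must themselves be chosen privately. In their experiments, the price of private medians often outweighed the better fit. This leaves a basic question: how much of the benefit of looking at the data survives differential privacy?

Consider two ways in which an index may use its input. A kd-tree uses the fact that many people live in one city, and places small cells there. A Voronoi diagram uses the exact position of every person. The first kind of adaptation should be compatible with privacy, and the second should not. But many good structures lie between the two, including partition trees and data-dependent hashing. Their construction may consult each point polynomially many times, so dividing a budget among the steps leaves very little for each.

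In this paper, we locate the boundary. Imagine a designer who is given a distribution $\mu$, chooses a decomposition, and is then charged its cost on a fresh sample from $\mu$. We show that a private mechanism is essentially as powerful as this designer, although its input is arbitrary and comes from no distribution.

\begin{itemize}
\item First, we show that every dataset of $n$ records has an $\eps$-private model $\mu$ under which all but a few records split into typical samples from $\mu$. The sample size is of order $\eps n/\log^2N$. ``Typical'' may refer to any likely property that is preserved by deleting records, and the property may depend on $\mu$ (Theorem~\ref{thm:pieces}).

\item Second, we deduce one recipe for all structures: publish $\mu$, and build the best structure for $\mu$. For every subadditive cost, the recipe is optimal up to $\mathrm{polylog}(nN)/\eps$, even among $(\eps,\delta)$-private mechanisms (Theorem~\ref{thm:main}). The ratio $\log^2N/\eps$ between dataset size and sample size cannot be improved under pure privacy (Theorem~\ref{thm:tight}).

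\item Third, we obtain private balanced partitions with optimal crossing number (Corollary~\ref{cor:part}), and matching upper and lower bounds on the exponent of private blocking for record matching (Theorem~\ref{thm:match}).
\end{itemize}

These results concern the published regions. For a partition, counts can be added afterwards by the Laplace mechanism. We make no claim of computational efficiency.

\para{Outline.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} states the main theorem. Sections~\ref{sec:fit} and~\ref{sec:pieces} give the two halves of the mechanism. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:apps} gives the applications.

\section{Related Work}\label{sec:related}

Work following~\cite{CPSSY} has improved particular structures. Examples are adaptive grids~\cite{QYL}, private partitions for rectangle queries~\cite{DNRR}, and splitting rules whose price depends little or not at all on the height of the tree~\cite{ZXX,BCXY}. In a more general setting, Beimel, Nissim and Stemmer~\cite{BNS} characterize pure private learning by the size of a random representation. Bhalgat, Chakrabarty and Khanna~\cite{BCK} transfer certain lower bounds from data-independent algorithms to private ones. We know of no earlier equivalence between private and distribution-aware design.

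Private trees were proposed for record matching by Inan et al.~\cite{IKGB}; He et al.~\cite{HMFS} study complete protocols. The best exponent we know of for a private blocking in high dimension is $1/c^2$, from data-independent hashing~\cite{AI}, and no such hashing does better~\cite{OWZ}. Without privacy, Andoni and Razenshteyn~\cite{AR} reach $1/(2c^2-1)$, which is optimal in restricted models of data structures~\cite{AR2,ALRW}. The geometric arguments of Section~\ref{sec:match} are adapted from these three papers. What is new there is that this exponent is both achievable under privacy and forced by it.

Our model-fitting step is a one-sided form of query release. It uses multiplicative updates~\cite{HR} and the exponential mechanism~\cite{MT}, in the form of a tempered posterior~\cite{WFS}. For a fixed list of queries, Ghazi et al.~\cite{PREM} obtain relative error guarantees, and Fitzsimons~\cite{Fitz} and Zou~\cite{Zou} make a whole sequence of updates purely private. Here the queries depend on the output, as in outcome indistinguishability~\cite{OI}. The principle that data is typical for a model that cannot be cheaply improved comes from algorithmic statistics~\cite{VV}.

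Our reduction from properties to counts is in the spirit of the container method~\cite{BMS,ST}. It turns a random strategy into a winning one, an idea from positional games~\cite{BL}; see also~\cite{Nen}. Covering a set by typical random sets is the theme of Talagrand's discrete convexity problem~\cite{Tal}, whose recently announced solution~\cite{OAI} we do not need. Our lower bounds use the domination argument of Steinke, Nasr and Jagielski~\cite{SNJ} and the packing method~\cite{HT}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential Privacy}

Let $X$ be a set of $N\ge2$ locations. A dataset $D$ is a finite multiset over $X$, whose elements we call records. We write $D(T)$ for the number of records located in $T\subseteq X$. Two datasets are neighbors if one is obtained by adding a record to the other.

\begin{definition}
A mechanism $\A$ is $(\eps,\delta)$-private if $\Pr[\A(D)\in E]\le e^\eps\Pr[\A(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$. It is $\eps$-private if this holds with $\delta=0$.
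\end{definition}

Throughout, $0<\eps\le1$, $0<\gamma\le1/3$ and $0<\beta<1$. For a distribution $\mu$ on $X$, the sample $\Poi(m\mu)$ contains each $x$ an independent Poisson number of times, with mean $m\mu(x)$.

\subsection{Decompositions and Their Costs}

A \emph{design problem} is a countable set of decompositions $h$, with a function $\cost(h,D)\ge0$ that does not decrease when records are added. Any constraint on shape, height or fanout is expressed by the choice of this set. We consider two kinds of cost.

\para{Loads.}
The cost is a \emph{load}, or fractionally subadditive, if for every $h$ and $D$ the records of $D$ can be given weights $w\in[0,1]$ whose sums satisfy
\[
w(D)=\cost(h,D),\qquad w(B)\le\cost(h,B)\quad\text{for all }B\subseteq D .
\]
A maximum of counts over any number of sets is a load. This includes the size of the largest leaf. It also includes the largest number of records in the leaves cut by a query, which bounds the error of the uniformity assumption in~\cite{CPSSY}. Other examples are the largest number of non-empty leaves met by a query, and any $\ell_p$ norm of the leaf counts.

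\para{Subadditive costs.}
More generally, the cost is \emph{subadditive} if $\cost(h,D)\le|D|$, and $\cost(h,D)\le\cost(h,B)+\cost(h,D\setminus B)$ for all $B\subseteq D$.

\begin{definition}
$\Priv_{\eps,\delta}(n)$ is the infimum of the $k$ for which some $(\eps,\delta)$-private $\A$ satisfies
\[
\Pr[\cost(\A(D),D)\le k]\ge3/4\quad\text{for every $D$ with }|D|\le n .
\]
We omit $\delta$ when it is zero. $\Dist(m)$ is the infimum of the $k$ such that every distribution $\mu$ has a decomposition $h_\mu$ with
\[
\Pr[\cost(h_\mu,\Poi(m\mu))\le k]\ge1/2 .
\]
\end{definition}

\subsection{The Equivalence}

\begin{theorem}\label{thm:main}
Fix a design problem, an integer $m\ge1$, and $L\ge\ln(8N)\ln(N/\gamma)/(\gamma^2\eps)$.

(i) If $n\ge36$ and $\delta\le1/(10n)$, then
\[
\Priv_{\eps,\delta}(n)\ge\Dist\big(e^{-\eps}(n-3\sqrt n)\big)\ge\Dist(n/6).
\]

(ii) If the cost is a load, then
\[
\Priv_\eps(Lm)\le(1+8\gamma)L\,\big(\Dist(m)+1+1/\gamma\big).
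\]

(iii) If the cost is subadditive and $\gamma=1/3$, then $\Priv_\eps(Lm)\le\lceil8L\ln m\rceil\Dist(m)+32L$.
\end{theorem}

Both $\Priv$ and $\Dist$ are non-decreasing. So for every load, with $n$ and $\delta$ as in (i),
\[
\Dist(n/6)\ \le\ \Priv_{\eps,\delta}(n)\ \le\ \Priv_\eps(n)\ \le\ O\Big(\frac{\log^2N}{\eps}\Big)\big(\Dist(n/6)+1\big).
\]
Part (ii) says more than this. Suppose the designer can keep the cost to a fraction $\alpha$ of $m$ random points, with $\alpha m\ge1/\gamma^2$. Then a private mechanism can keep it to a fraction $(1+O(\gamma))\alpha$ of $Lm$ arbitrary points. The height of the structure, its description length and the number of queries play no role.

\section{Fitting a Private Model}\label{sec:fit}

A \emph{model} is a distribution $\mu$ with $\mu(x)\ge\gamma/N$ for all $x$. We want a model that does not underestimate certain counts, where the model itself determines which counts matter.

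\para{Model fitting example.}
Suppose we build a balanced tree for $\mu$, and one leaf holds many more records than $\mu$ predicts. Raising the mass of that leaf changes the tree, and other leaves may then overflow. But the change makes $D$ much more likely, and takes few bits to describe. A mechanism that favors likely models with short descriptions will therefore seldom choose $\mu$. \qed

In general, let each model $\mu$ come with a finite list of \emph{tests} $T\subseteq X$. Each entry has a \emph{price} $\ell_\mu(T)$, with $\sum_Te^{-\ell_\mu(T)}\le1/2$. The lists and prices do not depend on the data.

\begin{lemma}\label{lem:fit}
There is an $\eps$-private mechanism that outputs a model $\mu$ such that, for every $D$, with probability at least $1-\beta$, all tests $T$ of $\mu$ satisfy
\[
D(T)\le(1+3\gamma)\Big(|D|\,\mu(T)+\frac{\ln(N/\gamma)}{\gamma\eps}\big(\ell_\mu(T)+\ln(1/\beta)\big)\Big).
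\]
\end{lemma}

\pf We arrange models in a public infinite tree, with the uniform distribution at the root. A node with model $\mu$ has one child for each test $T$, with model
\[
\mu^T(x)=\frac{\mu(x)+\gamma(1-\gamma)\mu(x)\mathbf 1_T(x)+\gamma^2\mu(T)/N}{1+\gamma\mu(T)} .
\]
These values sum to one and are at least $\gamma/N$. Let $\ell(v)$ be the total price on the path to a node $v$, and let $\eta=\eps/\ln(N/\gamma)$. The mechanism picks $v$ with probability proportional to
\[
W(v)=e^{-\ell(v)}\prod_{x\in D}\mu_v(x)^\eta
\]
and outputs its model $\mu_v$. The nodes at depth $j$ have total weight at most $2^{-j}$, so this is well defined. Adding a record multiplies each weight, and hence their sum, by a factor in $[e^{-\eps},1]$. This proves privacy.

Call $v$ bad if it has a child $v'$ with $W(v)<\beta W(v')$. Distinct nodes have distinct children, so the bad nodes carry at most a fraction $\beta$ of the weight. At any other node, every test satisfies
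\[
\frac{\ell_\mu(T)+\ln(1/\beta)}{\eta}\ \ge\ \sum_{x\in D}\ln\frac{\mu^T(x)}{\mu(x)}\ \ge\ D(T)\ln\big(1+\gamma(1-\gamma)\big)-\gamma|D|\mu(T).
\]
Finally, $\ln(1+\gamma(1-\gamma))\ge\gamma(1-\gamma)/(1+\gamma)\ge\gamma/(1+3\gamma)$. \qed

\section{Splitting the Data into Typical Samples}\label{sec:pieces}

Call a family $\G$ of datasets \emph{typical for $m\mu$} if it is closed under deleting records and $\Pr[\Poi(m\mu)\in\G]\ge1/2$. Such a family need not be described by a few counts.

\para{Staircase example.}
A uniform sample of $m\le U$ points from a $U\times U$ grid typically has $O(\sqrt m)$ points on every monotone staircase. There are $2^{\Theta(U)}$ staircases, so testing each of them by Lemma~\ref{lem:fit} gives an additive term larger than $U$. \qed

\subsection{From Properties to Counts}

We show that membership in any typical family can be enforced one record at a time, by forbidding sets of small mass.

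\begin{lemma}\label{lem:game}
Let $m\ge1$ be an integer and let $\G$ be typical for $m\mu$. There are sets $T(x_1,\dots,x_{t-1})\subseteq X$, one for each $1\le t\le m$ and each sequence of $t-1$ locations, such that:

(i) $m\mu(T(x_1,\dots,x_{t-1}))\le b_t:=(1+\gamma)t+1/\gamma$, and the set equals $X$ when $t=m$;

(ii) if $x_j\notin T(x_1,\dots,x_{j-1})$ for all $j\le t$, then the multiset $\{x_1,\dots,x_t\}$ is in $\G$.
\end{lemma}

\pf Consider the following game. In round $t$, Guard names a set $T$ with $m\mu(T)\le b_t$, and Picker picks a location $x_t\notin T$, possibly one picked before. The game ends when Guard names $X$, which he must do in round $m$ at the latest. Guard wins if the picks form a member of $\G$. A winning strategy for Guard gives the required sets, because every partial play extends to a complete one and $\G$ is closed under deletion. (For sequences that cannot arise, take any set allowed by (i).)

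The game is finite, so one player has a deterministic winning strategy. Suppose that Picker does. We describe a random way of playing that beats it with positive probability.

For each $x$, take an interval of length $m\mu(x)$, marked by an independent Poisson process of rate one. The marks form a sample $S\sim\Poi(m\mu)$. Guard uncovers each interval gradually from the left, and calls $x$ \emph{exhausted} once its whole interval is uncovered. In a round $t<m$, he lets $T$ be the set of exhausted locations. If $m\mu(T)>b_t$ he resigns, and otherwise, if $T=X$, he names it. In the remaining case, he works out the location $x$ that Picker would pick in reply to $T$, and uncovers its interval up to the next mark. If there is such a mark, he names $T$, and Picker picks $x$. If not, $x$ is now exhausted, and he repeats these steps with the larger $T$.

Each pick uses a new mark, so the picks form a sub-multiset of $S$. By the memoryless property, the marks in the order uncovered form an initial part of one Poisson process of rate one. Let $\Gamma_t$ be its $t$-th arrival, a sum of $t$ independent standard exponentials. During round $t$, only $t-1$ marks have been found, so $m\mu(T)\le\Gamma_t$.

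The sequence $e^{\gamma\Gamma_t}(1-\gamma)^t$ is a non-negative martingale of mean one. With probability at least $1-1/e$, it stays below $e$. Since $-\ln(1-\gamma)\le\gamma+\gamma^2$, we then have $\Gamma_t\le b_t$ for all $t$, and Guard never resigns. With probability at least $1/2-1/e>0$, we also have $S\in\G$, and Guard wins. This is a contradiction. \qed

\subsection{The Mechanism}

The sets of round $t$ have mass about $t/m$, and there are only $N^{t-1}$ of them. So both terms in Lemma~\ref{lem:fit} grow linearly with $t$, and one choice of $L$ works for all rounds.

\begin{theorem}\label{thm:pieces}
Fix an integer $m\ge1$ and $L\ge\ln(2N/\beta)\ln(N/\gamma)/(\gamma^2\eps)$. For each model $\mu$, let $\G_\mu$ be typical for $m\mu$. There is an $\eps$-private mechanism that, on every $D$ with $|D|\le Lm$, outputs with probability at least $1-\beta$ a model $\mu$ such that:

(i) for all weights $w\in[0,1]$ on the records of $D$, there is $B\subseteq D$ with $B\in\G_\mu$ and
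\[
w(D)\le(1+8\gamma)L\,\big(w(B)+1+1/\gamma\big);
\]

(ii) if $\gamma=1/3$, all but at most $32L$ records of $D$ can be partitioned into at most $\lceil8L\ln m\rceil$ members of $\G_\mu$.
\end{theorem}

\pf As the tests of $\mu$, take the sets of Lemma~\ref{lem:game} for $\G_\mu$. Give those of round $t$ the price $t\ln(2N)$. This is allowed, since $\sum_tN^{t-1}(2N)^{-t}\le1/N$. By Lemma~\ref{lem:fit} and the choice of $L$, with probability at least $1-\beta$, for all $t$, every test of round $t$ satisfies
\begin{equation}\label{eq:count}
D(T)\le(1+3\gamma)(Lb_t+\gamma Lt)\le(1+7\gamma)L\,(t+1/\gamma).
\end{equation}
Assume this, and put $K=(1+8\gamma)L$.

(i) Sort the records so that $w_1\ge w_2\ge\cdots$, and let $w_j=0$ for $j>|D|$. In round $t$, pick the first record that has not been picked and lies outside $T(x_1,\dots,x_{t-1})$, and call its location $x_t$. Stop when there is no such record. By Lemma~\ref{lem:game}, the picked records form a member $B$ of $\G_\mu$.

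By~\eqref{eq:count} and $\gamma L\ge1$, at most $K(t+1/\gamma)-1$ records are unavailable in round $t$. So the $t$-th pick has weight at least $w_{\lceil K(t+1/\gamma)\rceil}$. If we stop in round $t$, then $|D|<K(t+1/\gamma)$, and this bound is zero from that round on. Hence
\[
w(B)\ \ge\ \sum_{t\ge1}w_{\lceil K(t+1/\gamma)\rceil}\ \ge\ \frac1K\int_{K(1+1/\gamma)}^\infty w_{\lceil s\rceil}\,ds\ \ge\ \frac{w(D)}K-1-\frac1\gamma .
\]

(ii) Let $R$ be the records not yet assigned to a part, and apply (i) to the indicator of $R$. This gives $|R|\le4L(|B\cap R|+4)$. If $|R|\ge32L$, the part $B\cap R\in\G_\mu$ has at least $|R|/(8L)$ records. Remove it and repeat. After $\lceil8L\ln m\rceil$ removals, at most $|D|/m\le L$ records remain. \qed

\noindent\textit{Proof of Theorem~\ref{thm:main}(ii) and (iii).}
Fix $k>\Dist(m)$ and the corresponding decompositions $h_\mu$. The family $\G_\mu=\{S:\cost(h_\mu,S)\le k\}$ is typical for $m\mu$. Run the mechanism of Theorem~\ref{thm:pieces} with $\beta=1/4$, and publish $h_\mu$. For a load, apply Theorem~\ref{thm:pieces}(i) to the weights representing $\cost(h_\mu,D)$, noting that $w(B)\le\cost(h_\mu,B)\le k$. For a subadditive cost, sum over the parts and the remaining records in Theorem~\ref{thm:pieces}(ii). \qed

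\para{Easy models and many indexes.}
The proof allows $k$ to depend on $\mu$. The guarantee then improves whenever the published model is easier than the worst one. Also, one model can serve $p$ design problems at once. We merge their lists of tests and add $\ln p$ to every price, which replaces $\beta$ by $\beta/p$ in the bound on $L$.

\section{Limits of Private Adaptation}\label{sec:lower}

\subsection{Privacy Gives No More Than the Distribution}

We show that the random input of a private mechanism contains a slightly smaller sample that is independent of the output.

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:main}(i).}
Let $\A$ achieve cost $k$ in the definition of $\Priv_{\eps,\delta}(n)$. Fix $\mu$, and let $n'=n-3\sqrt n$. For a large integer $M$, list $M$ candidate records at each location. Include candidate $i$, located at $x$, independently with probability $q_i=n'\mu(x)/M$. Let $I_i$ be its indicator, $D$ the resulting dataset, and $h=\A(D)$. By Chebyshev's inequality, $|D|\le n$ with probability at least $8/9$. So $\Pr[\cost(h,D)\le k]\ge2/3$.

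Let $p_i=\Pr[I_i=1\mid h,I_1,\dots,I_{i-1}]$. With $I_1,\dots,I_{i-1}$ fixed, let $P$ be the law of $h$, and $P_1$ its law given $I_i=1$. The later indicators are independent of $I_i$, so privacy gives $P(E)\le e^\eps P_1(E)+\delta$ for every event $E$. By Bayes' rule, $p_i=q_iP_1(h)/P(h)$. Therefore
\begin{equation}\label{eq:dom}
\E\,(e^{-\eps}q_i-p_i)_+=e^{-\eps}q_i\sum_h\big(P(h)-e^\eps P_1(h)\big)_+\le q_i\delta .
\end{equation}

Now generate $h$ first. Draw independent uniform variables $U_i\in[0,1]$, and successively set $I_i=1$ if and only if $U_i\le p_i$. This reproduces the joint law of $(h,D)$. Let $S$ consist of the candidates with $U_i\le e^{-\eps}q_i$. Then $S$ is independent of $h$, and~\eqref{eq:dom} gives $\Pr[S\not\subseteq D]\le n\delta\le1/10$. Since the cost is monotone, $\Pr[\cost(h,S)\le k]\ge2/3-1/10$, and some fixed $h$ achieves this probability.

As $M$ grows, $S$ tends to $\Poi(e^{-\eps}n'\mu)$ in total variation. Since $2/3-1/10>1/2$, we get $\Dist(e^{-\eps}n')\le k$. Finally, $e^{-\eps}n'\ge n/(2e)\ge n/6$. \qed

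\subsection{The Overhead Is Optimal}

One logarithm in $L$ pays for naming a location, and the other for the sensitivity of the likelihood. Both are needed.

\begin{theorem}\label{thm:tight}
For every $\eps$ and every positive multiple $m$ of $100$, there are design problems with arbitrarily large $N$, whose cost is a load, such that $\Dist(m)\le m/20$ but $\Priv_\eps(n)\ge n/2$ for some $n=\Omega(m\log^2N/\eps)$.
\end{theorem}

In comparison, the conclusion of Theorem~\ref{thm:main}(ii) with $L=n/m$ and $\gamma=1/3$ would give $\Priv_\eps(n)\le0.36n$.

\medskip
\pf Fix a prime $q>10^4$ and let $k=m/100$. Let $b\ge40$ be even, with $q^b\ge k$. Equip $V=\mathbb F_q^b\times\mathbb F_q^b$ with the non-degenerate form $\langle(a,y),(a',y')\rangle=a\cdot y'-a'\cdot y$. Let $X$ consist of $k$ copies of $V$, so that $\log N=\Theta(b)$. Call a dataset \emph{isotropic} if any two of its records in the same copy are orthogonal.

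A decomposition is a set $Z\subseteq X$ with at most $q^{b+3}$ locations in each copy. Its cost on $D$ is the size of the largest isotropic sub-multiset of $D$ that avoids $Z$. This is a load: take the indicator of that sub-multiset as the weights.

\smallskip\noindent
{\em Known distribution.}
Consider one copy, with mass $\alpha>0$ and conditional distribution $\nu$. Put into $Z$ the zero vector and the at most $q^b$ vectors with $\nu(v)>q^{-b}$. Let $f(x)$ be the $\nu$-mass of the remaining vectors that are orthogonal to $x$. For uniform $x\in V$, the mean of $f(x)$ is at most $1/q$. The events $\langle x,v\rangle=0$ and $\langle x,v'\rangle=0$ are independent unless $v$ and $v'$ are parallel, in which case their covariance is at most $1/q$. So the variance of $f(x)$ is at most $q^{-b}$. By Chebyshev's inequality, at most $q^{b+2}$ vectors have $f(x)>2/q$. Put these into $Z$ as well.

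Let $F$ be the number of orthogonal pairs of sample records in this copy that avoid $Z$. Then $\E F\le(m\alpha)^2/q$. An isotropic set among these records has size at most $1+\sqrt{2F}$. Summing over the copies, the expected cost is at most $k+m\sqrt{2/q}\le m/40$. Markov's inequality gives $\Dist(m)\le m/20$.

\smallskip\noindent
{\em Private mechanisms.}
Let $s=\lfloor b^2/(10\eps)\rfloor\ge4b$ and $n=ks$. Independently in each copy, choose a uniform symmetric $b\times b$ matrix $M$, and $s$ records $(a,Ma)$ with independent uniform $a$. The resulting dataset $D$ is isotropic, so $\cost(Z,D)=n-D(Z)$.

Fix $Z$, a copy, and $t=b/2$. Condition on fewer than $t$ records of this copy, and consider another record $(a,Ma)$. The vector $a$ lies in the span of the earlier first components with probability at most $q^{t-1-b}$. Otherwise, $Ma$ is uniform on an affine space of dimension at least $b-t+1$, as one sees by writing the form $M$ in a basis that extends a basis of that span by $a$. So the record lies in $Z$ with probability at most
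\[
q^{t-1-b}+q^{b+3}\,q^{-b}\,q^{t-1-b}\le q^{3-b/2}.
\]
Let $Y$ count the records of this copy in $Z$. Then $\E\binom Yt\le\binom stq^{(3-b/2)t}$. Since $s\ge8t$, the event $Y\ge s/4$ implies $\binom Yt\ge8^{-t}\binom st$. Hence
\[
\Pr[Y\ge s/4]\le(8q^{3-b/2})^{b/2}\le q^{-b^2/8}\le e^{-b^2}.
\]
If $D(Z)\ge n/2$, this event occurs in at least $k/4$ copies. That has probability at most $2^ke^{-kb^2/4}\le e^{-kb^2/5}$.

An $\eps$-private $\A$ satisfies $\Pr[\A(D)=Z]\le e^{\eps n}\Pr[\A(\emptyset)=Z]$. Averaged over $D$, its probability of cost at most $n/2$ is therefore at most $e^{\eps n-kb^2/5}\le e^{-kb^2/10}<3/4$. \qed

\section{Applications}\label{sec:apps}

To design a private structure, it now suffices to design one for a known distribution.

\subsection{Balanced Partitions for Halfspace Queries}

The query bounds in~\cite{CPSSY} rest on the fact that an axis-parallel hyperplane crosses few cells of a kd-tree. The same crossing number can be had privately for all hyperplanes. Only a few counts matter here, so Lemma~\ref{lem:fit} is enough.

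\begin{corollary}\label{cor:part}
Let $X\subset\mathbb R^d$ with $d\ge2$ fixed, and let $r\ge2$. There is an $\eps$-private mechanism that partitions $X$ into $O(r)$ cells, of which any halfspace splits $O(r^{1-1/d})$. With probability at least $1-\beta$, each cell that is not a single location holds $O(|D|/r+\log N\log(r/\beta)/\eps)$ records.
\end{corollary}

\pf Given a model $\mu$, make each location of mass above $1/r$ a cell. Split every other $x$ into $\lceil rN\mu(x)\rceil$ copies of equal mass. There are at most $2rN$ copies. Each subset of $X$ cut off by a halfspace is also cut off by a hyperplane that misses $X$. Fix one such hyperplane per subset, and move the copies apart without crossing any of them.

Matou\v sek's theorem~\cite{Mat} divides $p$ points, for any $2\le s<p$, into classes of between $s$ and $2s$ points, such that a hyperplane splits $O((p/s)^{1-1/d})$ classes. Apply it with $s=N$, or use one class if $p\le N$. We get at most $2r$ classes, each of mass at most $2/r$. This assigns locations to classes fractionally. A fractional assignment can be made integral within its support, adding at most the largest item to each class~\cite{LST}. The resulting cells have mass at most $3/r$, and a halfspace splits a cell only if its hyperplane splits the class. Apply Lemma~\ref{lem:fit} with $\gamma=1/3$, using these cells as tests of price $\ln(4r)$. \qed

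\subsection{Private Record Matching}\label{sec:match}

Let $X$ lie in a Euclidean space of any dimension, and fix $c>1$. A pair $(x,y)\in X^2$ \emph{matches} if $\|x-y\|\le1$, and is \emph{far} if $\|x-y\|>c$. A \emph{blocking} is a finite list of blocks $A\times Q\subseteq X^2$ that covers all matching pairs. A record $x$ is stored in every block with $x\in A$. A probe $y$ opens every block with $y\in Q$, and is compared with the records stored there.

The \emph{degree} of a blocking is the largest number of blocks that store one location or are opened by one probe. Its \emph{overhead} on $D$ is the larger of its degree and the maximum, over probes, of the number of comparisons with far records, counted with repetition. Without privacy, each record could have its own block, and no far comparison would be needed.

\begin{theorem}\label{thm:match}
Let $\rho^*=1/(2c^2-1)$. The constants below depend only on $c$ and $\rho$.

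(i) For every $\rho>\rho^*$, there is an $\eps$-private mechanism whose blocking has overhead $O(n^\rho\log^4N/\eps)$, with probability at least $3/4$, on every dataset of at most $n$ records.

(ii) For every $0<\rho<\rho^*$ and $n\ge36$, there is a domain with $\log N=O(\log n)$ on which any such guarantee by a $(1,1/(10n))$-private mechanism is $\Omega(n^\rho)$.
\end{theorem}

We first adapt the cluster removal of~\cite{AR} to a known distribution. We may assume $\rho<1$. An \emph{instance} consists of finite indexed point sets $P$ and $Y$, a measure $\mu$ on $P$, and designated matching and far pairs in $P\times Y$. A \emph{fractional blocking} gives non-negative weights to blocks. Write $\omega(x)$, $\omega(y)$ and $\omega(x,y)$ for the total weight of the blocks with $x\in A$, with $y\in Q$, and with both. We require $\omega(x,y)\ge1$ on matching pairs.

A class of instances is \emph{easy} if there is a constant $C\ge1$ such that, for every $m\ge1$, each instance has a fractional blocking with
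\begin{equation}\label{eq:easy}
\omega(x),\,\omega(y)\le Cm^\rho,\qquad\sum_{x\text{ far from }y}\mu(x)\,\omega(x,y)\le Cm^{\rho-1}\mu(P)
\end{equation}
for all $x$ and $y$.

\begin{lemma}\label{lem:frac}
If $\rho^*<\rho<1$, the instances whose matching pairs are within distance $1$ and whose far pairs are beyond distance $c$ form an easy class.
\end{lemma}

\pf Let $\tau(s)=s/(4-s)$. For $c_0>1$, the ratio $\tau(s/c_0^2)/\tau(s)=(4-s)/(4c_0^2-s)$ decreases in $s$, and equals $1/(2c_0^2-1)$ at $s=2$. So we can fix $1<c_0<c_1<c$ and $0<\theta<1$ such that the ratio is below $\rho$ for all $s\in[2-2\theta,4)$. An instance has \emph{type} $(a,b,R)$ if matching pairs are within $a$, far pairs are beyond $b$, and $P$ lies in a ball of radius $R$.

\smallskip\noindent
{\em Step I: Filters.}
For a standard Gaussian vector $g$, let $\Psi_t(s)$ be the probability that two unit vectors at squared distance $s$ both have inner product at least $t$ with $g$. We use the standard facts that $\Psi_t$ is non-increasing, and that $\Psi_t(s)/\Psi_t(0)=\exp(-(\tau(s)+o(1))t^2/2)$ as $t\to\infty$, for fixed $s<4$.

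Fix $s\in[2-2\theta,4)$ and $\zeta$ with $1/\tau(s)<\zeta<\rho/\tau(s/c_0^2)$. For a parameter $B$, set $t^2/2=\zeta\ln B$. The unit vectors on each side whose inner product with $g$ is at least $t$ form a random block. Weight each block by its probability divided by $\Psi_t(s/c_0^2)$. For all $B$ at least some constant $B_0(s)>1$, this \emph{$(s,B)$-filter} has $\omega(x),\omega(y)\le B^\rho/4$. It also has $\omega(x,y)\ge1$ at squared distance at most $s/c_0^2$, and $\omega(x,y)\le B^{\rho-1}/4$ at squared distance at least $s$.

\smallskip\noindent
{\em Step II: Spheres.}
Fix thresholds $b\ge c_0a>0$ and radii $r,r'>0$. Suppose that type $(a,b,r\sqrt{1-\theta^2})$ is easy, with constant $C$. We claim that the instances with thresholds $a,b$, in which $P$ and $Y$ lie on concentric spheres of radii $r$ and $r'$, form an easy class.

We may assume $|r-r'|\le a$, since otherwise nothing matches. Place the center at the origin, and write $\hat x$ for $x/\|x\|$. Then $\|x-y\|^2=(r-r')^2+rr'\|\hat x-\hat y\|^2$. Let $s=(b^2-(r-r')^2)/(rr')$. Far pairs have $\|\hat x-\hat y\|^2>s$, and matching pairs have $\|\hat x-\hat y\|^2\le s/c_0^2$. If $s\ge4$, no pair is far and one block suffices. If $2-2\theta\le s<4$, use the $(s,B)$-filter with $B=\max(m,B_0(s))$.

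Otherwise, fix $B=B_0(2-2\theta)$. We prove~\eqref{eq:easy} with constant $C'=2BC$ for $m=B^j$, by induction on $j$. Rounding $m$ up to such a power costs only a factor $B$. For $j=0$, use one block.

For $j>0$, repeatedly remove from $P$ a cap $\{x:\langle\hat x,v\rangle\ge\theta\}$, with $\|v\|=1$, whose remaining mass exceeds $\mu(P)/B$. Here $\mu(P)$ is the mass before any removal, so at most $B$ caps are removed. Each lies within distance $r\sqrt{1-\theta^2}$ of $\theta rv$, and we block it against $Y$ with constant $C$.

Apply the $(2-2\theta,B)$-filter to the remaining points $P'$ and $Y$. It covers their matching pairs. The cap around any $\hat y$ now has mass at most $\mu(P)/B$, so the filter satisfies
\[
\sum_{x\in P'}\mu(x)\,\omega(x,y)\le\frac{B^\rho}4\cdot\frac{\mu(P)}B+\frac{B^{\rho-1}}4\,\mu(P)=\frac{B^{\rho-1}}2\,\mu(P).
\]
Replace each block of the filter by its own fractional blocking for $m/B$, multiplying the weights. In total, $\omega(x)$ and $\omega(y)$ are at most $(BC+C'/4)m^\rho$, and the sum in~\eqref{eq:easy} is at most $(C+C'/2)m^{\rho-1}\mu(P)$. Both constants are at most $C'$, which proves the claim.

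\smallskip\noindent
{\em Step III: Balls.}
The Gaussian kernel is positive semidefinite, so we can replace the original points by vectors with inner products $R_0^2\exp(-\|x-y\|^2/(2R_0^2))$. No distance increases, and for a large constant $R_0$, far pairs stay beyond $c_1$. The instance now has type $(1,c_1,R_0)$.

Let $R_j=R_0(1-\theta^2/4)^j$, and let $J$ be the first index with $R_J\le(c_0-1)/2$. Put $a'_j=1+2j\kappa$ and $b'_j=c_1-2j\kappa$. Here $\kappa>0$ is small enough that $b'_J\ge c_0a'_J$, and that $(R_j+\kappa)\sqrt{1-\theta^2}\le R_{j+1}$ for all $j<J$. We show by downward induction that type $(a'_j,b'_j,R_j)$ is easy.

For $j=J$, form one block from $P$ and the probes that have a match. Its pairs are within $a'_J+2R_J\le b'_J$, so none is far. For $j<J$, discard the probes farther than $R_j+a'_j$ from the center of the ball, as they have no match. Move each point outward by at most $\kappa$, onto a sphere whose radius is a positive multiple of $\kappa$. This leaves a bounded number of pairs of spheres, with thresholds $a'_{j+1},b'_{j+1}$. Step~II applies to each pair, and we add their blockings. \qed

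\noindent\textit{Proof of Theorem~\ref{thm:match}.}
(i) Fix a distribution $\mu$. Take the fractional blocking of Lemma~\ref{lem:frac} for $P=Y=X$ and $m=n$, and let $\Delta_0=Cn^\rho$. In one trial, include each block an independent Poisson number of times, with mean equal to its weight. Delete from this trial each $x$ stored more than $10\Delta_0$ times. Also delete each probe that opens more than $10\Delta_0$ blocks, or whose sum in~\eqref{eq:easy} exceeds $10\Delta_0/n$. By Markov's inequality, a matching pair ends up covered with probability at least $1-1/e-3/10>0.33$. By a union bound, some $\lceil6\ln N\rceil$ trials together cover all matching pairs. They form a blocking of degree at most $\Delta=10\Delta_0\lceil6\ln N\rceil$, in which every probe makes at most $\Delta$ far comparisons in expectation on $\Poi(n\mu)$.

Consider the design problem whose decompositions are the blockings of degree at most $\Delta$. Let the cost be the largest number of far comparisons made by a probe, divided by $\Delta$. This is a load. For the blocking above, the value $F$ for one probe is a Poisson sum with weights in $[0,1]$ and mean at most one, so $\E e^F\le e^{e-1}$. A union bound over the probes gives $\Dist(n)\le\ln N+3$. By Theorem~\ref{thm:main}(ii), $\Priv_\eps(n)=O(\log^3N/\eps)$. Multiplying by $\Delta$ gives the claim.

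(ii) Since $\rho<\rho^*$, we can fix $\phi$ with $\rho/(1+\rho)<\phi<1/(2c^2)$. Let $X$ be the cube $\{0,1\}^d$, scaled so that Hamming distance $\phi d$ corresponds to distance one. Let $\mu$ be uniform and $m=n/6$. Obtain $y$ from a uniform $x$ by flipping each bit independently with probability $\rho/(1+\rho)$. By Chernoff bounds, for a suitable $d=O(\log n)$, this pair matches with probability at least $1/2$, and every location is far from all but a fraction $1/m$ of $X$.

Suppose a mechanism guarantees overhead $\Delta$. Overhead is a monotone, integer-valued cost. So by Theorem~\ref{thm:main}(i), one fixed blocking $(A_i\times Q_i)_i$ has overhead at most $\Delta$ on $\Poi(m\mu)$ with probability at least $1/2$. The number of far comparisons of any probe has variance at most $\Delta$ times its mean. By Chebyshev's inequality, that mean is at most $4\Delta$.

Put $z_i=\sqrt{\mu(A_i)\mu(Q_i)}$. The degree bound gives $\sum_iz_i\le\Delta$. Counting far pairs and other pairs separately gives $\sum_iz_i^2\le5\Delta/m$. Two-function hypercontractivity~\cite{OD} states that $\Pr[x\in A,\,y\in Q]\le(\mu(A)\mu(Q))^{1/(1+\sigma)}$ when the bits have correlation $\sigma$. Here $\sigma=(1-\rho)/(1+\rho)$. Since all matching pairs are covered, H\"older's inequality gives
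\[
\frac12\le\sum_iz_i^{1+\rho}\le\Big(\sum_iz_i\Big)^{1-\rho}\Big(\sum_iz_i^2\Big)^\rho\le\Delta\,(5/m)^\rho .
\]
Hence $\Delta=\Omega(n^\rho)$. \qed

\section{Concluding Remarks}

We have shown that the data dependence permitted by differential privacy is, up to $\mathrm{polylog}(nN)/\eps$, knowledge of a distribution. For subadditive costs, upper and lower bounds for private structures can therefore be proved by studying random samples, with no further privacy analysis.

Three questions remain. Our mechanism solves an exponentially large game and samples from an infinite tree, and it would be valuable to identify structures for which it can be made efficient. The factor $\ln m$ in Theorem~\ref{thm:main}(iii), which is absent for loads, may be unnecessary. Finally, Theorem~\ref{thm:tight} concerns pure privacy, and a smaller overhead may be possible when $\delta>0$.

\end{document}
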